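# A short proof of the consistency of regularized kernel classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Steinwart proved that minimizing a regularized empirical risk over the Hilbert space of a universal kernel gives a universally consistent classifier, for every admissible loss and sufficiently slowly vanishing regularization. We give a short, self-contained proof. The idea is to truncate the loss, in the analysis only, at a level that does not depend on the sample size. One compactness argument and one deviation bound then yield all five of his consistency theorems, with and without offset. The growth and the modulus of continuity of the loss drop out of the hypotheses, and the consistency obtained is always strong.

**MSC Classification:** 68T10, 62H30
**Key Words:** Support vector machines, Kernel methods, Regularization, Universal consistency, Truncation

## I Introduction

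Let $X$ be a nonempty compact Hausdorff space, $Y:=\{-1,1\}$, and $P$ a Borel probability measure on $X\times Y$. The risk of a measurable function $f$ on $X$ is $\mathcal R_P(f):=P(\operatorname{sign}f(x)\ne y)$, and its infimum over all $f$ is the Bayes risk $\mathcal R_P$. A classifier turns an i.i.d. sample $T=((x_1,y_1),\dots,(x_n,y_n))$ into a decision function $f_T$. It is *universally consistent* if, for every $P$,

$$\mathcal R_P(f_T)\to\mathcal R_P \tag{1}$$

in probability, and *strongly* so if the convergence is almost sure.

Given a reproducing kernel Hilbert space (RKHS) $H$, a loss $L$ and a regularization function $\Omega$, consider the problems

$$\min_{f\in H}\ \Omega(\lambda_n,\|f\|)+\frac1n\sum_{i=1}^nL\big(y_i,f(x_i)\big), \tag{2}$$

$$\min_{f\in H,\ b}\ \Omega(\lambda_n,\|f\|)+\frac1n\sum_{i=1}^nL\big(y_i,f(x_i)+b\big). \tag{3}$$

We set $f_T:=f$ or $f_T:=f+b$, respectively, for an arbitrary solution. The number $b$ is the *offset*.

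The main theorem of Steinwart [1, Thm. III.6] states that (2) is universally consistent for every universal kernel and every admissible, possibly non-convex, loss. Its condition on $(\lambda_n)$ involves covering numbers, the growth of $L$ and the modulus of continuity of $L$. Four companion theorems treat offsets, localized covering numbers and convex losses. We derive all five from one statement, Theorem III.3, whose hypothesis is weaker than each of theirs. Two examples show the difference.

**Example I.1** Let $\Omega(\lambda,t)=\lambda t^2$ and let the kernel be universal. By Corollary III.5, both (2) and (3) are strongly universally consistent for every admissible loss if $\lambda_n\to0$ and $n\lambda_n\to\infty$. The kernel-independent conditions in [1] require at least $n\lambda_n^2\to\infty$ for the hinge loss and $n\lambda_n^4\to\infty$ for the square loss. For the exponential loss they require $\lambda_n$ to be at least of order $(\ln n)^{-2}$.

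**Example I.2** For a Gaussian kernel on $[0,1]^d$, the logarithm of the covering number of the unit ball of $H$ at uniform distance $r$ is $O(|\ln r|^{d+1})$ as $r\to0$ (cf. [2]). With the same $\Omega$, Theorem III.3 therefore only needs $\lambda_n\to0$ and $|\ln\lambda_n|^{d+1}/n\to0$.

The established proofs pass through the minimal $L$-risk and have three parts. First, this minimum can be approached within $H$ (cf. [1] and [3, Ch. 5]). Second, approaching it forces (1). This is the calibration theory of [1], [4], [5], [6] and [3, Ch. 3]. Third, empirical $L$-risks concentrate on growing balls of $H$, with constants that grow with the loss. Growth conditions persist in recent general treatments such as [7]. An offset calls for a separate estimate of its size (cf. [1], [8]).

The earlier device closest to ours is to clip the *decision function* (cf. [9], [10], and [11] for a growing clipping level). At a fixed level it relies on clipping not increasing the loss, which fails for the logistic and exponential losses. We truncate the *loss*, which is always possible.

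Here is the roadmap. Write

$$\mathcal R_{L,P}(f):=\mathbb E_P\,L(y,f(x)),\qquad \mathcal R_{L,T}(f):=\frac1n\sum_{i=1}^nL(y_i,f(x_i)).$$

By compactness we find a truncation $\ell=\min\{L,m\}$ and a single $g\in H$ such that every $f$ with $\mathcal R_{\ell,P}(f)$ not much above $\mathcal R_{L,P}(g)$ is nearly Bayes optimal. Up to small errors we then have

$$\mathcal R_{\ell,P}(f_T)\ \lesssim\ \mathcal R_{\ell,T}(f_T)\ \le\ \mathcal R_{L,T}(f_T)\ \lesssim\ \mathcal R_{L,T}(g)\ \lesssim\ \mathcal R_{L,P}(g).$$

Only the first step needs a uniform estimate, and it concerns one fixed, bounded, uniformly continuous loss.

The minimal $L$-risk never appears, and neither does a calibration function. We also need no minimizer of the regularized true risk, no measurable selection, no bound on the offset, no separate treatment of degenerate distributions, no Maurey–Carl inequality and no stability argument. Beyond basic analysis and measure theory, the only outside result used in the proofs is Hoeffding's inequality. The argument gives neither learning rates nor convergence of the untruncated $L$-risk, and the theorems of [1] assert neither.

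The individual tools are classical. One-sided approximation of a criterion goes back at least to Wald [12]. The compactness step is that of Dini's theorem, and the symmetrization is that of Vapnik and Chervonenkis (cf. [13, Ch. 12]). Bounding covering numbers by a perceptron mistake bound, as in Lemma III.4, is due to Zhang [14]. The norm bound (5) and the comparison with a fixed element of $H$ are as in [1]. Our contribution is Proposition III.1, which we have not seen elsewhere, and the proof built on it.

Section II fixes the definitions. Section III states the results and proves the consistency theorems from three auxiliary statements, which are proved in Section IV. A short appendix settles existence and measurability.

## II Preliminaries

We equip $\overline{\mathbb R}:=[-\infty,\infty]$ with the metric $|\tanh s-\tanh t|$, which makes it compact. We put $0\cdot\infty:=0$ and fix $\operatorname{sign}0\in Y$ arbitrarily. The marginal of $P$ on $X$ is $P_X$, and $\eta(x):=P(1|x)$.

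Throughout, $k$ is a *universal kernel*: it is continuous, and the embedding $I:H\to C(X)$ of its RKHS has dense range. We write $B_H$ for the closed unit ball of $H$ and $K:=\sup_x\sqrt{k(x,x)}\in(0,\infty)$. Universality makes $X$ metrizable (cf. the Appendix), so $C(X)$ is dense in $L^1(P_X)$.

**Definition II.1** A map $\Omega:(0,\infty)\times[0,\infty)\to[0,\infty]$ is a *regularization function* if each $\Omega(\lambda,\cdot)$ is nondecreasing and lower semicontinuous, vanishes at $0$ and tends to $\infty$, and if $\lim_{\lambda\to0}\Omega(\lambda,t)=0$ for each $t$.

Every regularization function in the sense of [1, Def. II.1] has these properties. The next definition is equivalent to [1, Def. II.2].

**Definition II.2** Let $L:Y\times\overline{\mathbb R}\to[0,\infty]$ be continuous, and finite on $Y\times\mathbb R$. For $\alpha\in[0,1]$ put
$$C(\alpha,t):=\alpha L(1,t)+(1-\alpha)L(-1,t).$$
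The loss $L$ is *admissible* if, for $\alpha\neq1/2$, every minimizer $t\in\overline{\mathbb R}$ of $C(\alpha,\cdot)$ satisfies $(2\alpha-1)t>0$.

From now on $\Omega$ is a regularization function, $L$ is admissible, and $(\lambda_n)$ is a positive sequence with $\lambda_n\to0$. Since $0$ does not minimize $C(1,\cdot)=L(1,\cdot)$, this function is not constant on $\mathbb R$, and $L(1,0)>0$. Hence the numbers

$$\delta_n:=\sup\{t:\Omega(\lambda_n,t)\le L(1,0)+L(-1,0)\} \tag{4}$$

are finite and tend to $\infty$. As in [1, Lemma III.2], the offset may lie in $\overline{\mathbb R}$. Solutions of (2) and (3) then exist (cf. the Appendix). Comparison with $f=0$, $b=0$ shows that all of them satisfy

$$\|f\|\le\delta_n. \tag{5}$$

The *covering number* $\mathcal N(\delta I,r)$ is the least number of closed balls of radius $r$ in $C(X)$ that cover $\delta B_H$. The *localized covering number* $\mathcal N(\delta I,n,r)$ is the supremum, over $x_1,\dots,x_n\in X$, of the corresponding number for
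$$\{(f(x_1),\dots,f(x_n)):f\in\delta B_H\}\subset(\mathbb R^n,\|\cdot\|_\infty).$$
We allow arbitrary centres; restricting them can only increase these numbers. With $\mathcal H:=\ln\mathcal N$ we have

$$\mathcal H(I,n,r/\delta)=\mathcal H(\delta I,n,r)\le\mathcal H(\delta I,r)=\mathcal H(I,r/\delta). \tag{6}$$

Finally, we recall Hoeffding's inequality [13, Thm. 8.1]. The mean of $n$ i.i.d. variables with values in $[0,a]$ exceeds its expectation by more than $\rho$ with probability at most $e^{-2n\rho^2/a^2}$. The same bound holds for the lower tail.

## III Results

### III.A The two steps of the roadmap

The first step takes the place of both the approximation theorem and the calibration theorem.

**Proposition III.1** *For every $P$ and $\varepsilon>0$ there are $m\in\mathbb N$, $\gamma>0$ and $g\in H$ such that, with $\ell:=\min\{L,m\}$, all measurable $f:X\to\overline{\mathbb R}$ satisfy*

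$$\mathcal R_P(f)-\mathcal R_P\ \le\ 3\varepsilon+\frac{\mathcal R_{\ell,P}(f)-\mathcal R_{L,P}(g)}{\gamma}.$$

The second step is a deviation bound that holds for all offsets at once.

**Lemma III.2** *Let $\ell:Y\times\overline{\mathbb R}\to[0,m]$ be continuous and $\rho>0$. There is a $q\in\mathbb N$ such that, for all $P$, $\delta$ and $n$, the variable*
$$Z:=\sup_{f\in\delta B_H,\ b\in\overline{\mathbb R}}\big(\mathcal R_{\ell,P}(f+b)-\mathcal R_{\ell,T}(f+b)\big)$$
*satisfies*
$$P^n(Z>3\rho)\ \le\ (4nq+1)\,\mathcal N(\delta I,2n,1/q)\,e^{-n\rho^2/(2m^2)}.$$

### III.B Consistency based on covering numbers

**Theorem III.3** *Let $k$ be universal, $L$ admissible and $\Omega$ a regularization function. If $\lambda_n\to0$ and*

$$\frac1n\,\mathcal H(\delta_nI,2n,r)\to0\qquad\text{for all }r>0, \tag{7}$$

*then for the classifiers based on (2) and on (3), and for every $P$, the convergence (1) holds both in probability and almost surely.*

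**Proof:** Fix $P$ and $\varepsilon>0$. Take $\ell,\gamma,g$ from Proposition III.1, put $\rho:=\gamma\varepsilon$, and apply Lemma III.2 with $\delta=\delta_n$. By (7), the probability of $Z>3\rho$ decays exponentially in $n$. By Hoeffding's inequality, so does the probability of $\mathcal R_{L,T}(g)>\mathcal R_{L,P}(g)+\rho$, because $L(y,g(x))$ is a fixed bounded function.

Let $T$ lie outside these two events, and let $n$ be so large that $\Omega(\lambda_n,\|g\|)\le\rho$. Using (5), then $\ell\le L$, and then comparing the solution with $g$ (and $b=0$), we get

$$\begin{aligned}
\mathcal R_{\ell,P}(f_T)&\le\mathcal R_{\ell,T}(f_T)+3\rho\ \le\ \mathcal R_{L,T}(f_T)+3\rho\\
&\le\Omega(\lambda_n,\|g\|)+\mathcal R_{L,T}(g)+3\rho\ \le\ \mathcal R_{L,P}(g)+5\rho .
\end{aligned}$$

Proposition III.1 now gives $\mathcal R_P(f_T)\le\mathcal R_P+8\varepsilon$. This proves convergence in probability. The Borel–Cantelli lemma, applied for $\varepsilon=1,\frac12,\frac13,\dots$, gives almost sure convergence. ■

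### III.C Consistency under a kernel-independent condition

**Lemma III.4** *With $s:=\lfloor\delta^2K^2/r^2\rfloor$ we have $\mathcal N(\delta I,n,r)\le\binom{2n+s}{s}$.*

**Corollary III.5** *Condition (7) holds if $\delta_n^2/n\to0$. For $\Omega(\lambda,t)=\lambda t^2$ it therefore holds if $n\lambda_n\to\infty$.*

**Proof:** For fixed $r$ and $\delta=\delta_n$ we have $s=o(n)$, and $s\ge1$ for large $n$. From $\binom Ns\le(eN/s)^s$ we obtain
$$\frac1n\mathcal H(\delta_nI,2n,r)\le\frac sn\Big(1+\ln\Big(1+\frac{4n}{s}\Big)\Big)\to0.$$
For $\Omega(\lambda,t)=\lambda t^2$, (4) shows that $\delta_n^2$ is a constant multiple of $1/\lambda_n$. ■

### III.D Steinwart's theorems

Let $L_n$ be the restriction of $L$ to $Y\times[-\delta_nK,\delta_nK]$. Let $\|L_n\|_\infty$ be its maximum, and let $|L_n|_1$ and $\omega(L_n,\cdot)$ be its Lipschitz constant and modulus of continuity in the second variable. Put $\omega^{-1}(L_n,\varepsilon):=\sup\{r>0:\omega(L_n,r)\le\varepsilon\}$.

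Besides $\lambda_n\to0$, the five theorems of [1] assume the following, for all $\varepsilon>0$. Wherever $|L_n|_1$ occurs, their assumptions on $L$ make it finite.

| Theorem in [1] | Setting | Condition |
|---|---|---|
| III.6 | (2) | $\frac{\Vert L_n\Vert_\infty^2}{n}\,\mathcal H\big(\delta_nI,\omega^{-1}(L_n,\varepsilon)\big)\to0$ |
| III.11 | (3), $L$ regular in the sense of [1] | $\frac{\Vert L_n\Vert_\infty^2}{n}\,\mathcal H\big(I,\frac{\varepsilon}{\delta_n\vert L_n\vert_1}\big)\to0$ |
| III.13 | (2) | $\frac{\Vert L_n\Vert_\infty^2}{n}\big(\ln n+\mathcal H(\delta_nI,2n,\omega^{-1}(L_n,\varepsilon))\big)\to0$ |
| III.17 | (3), $L$ regular in the sense of [1] | $\frac{\Vert L_n\Vert_\infty^2}{n}\big(\ln n+\mathcal H(I,2n,\frac{\varepsilon}{\delta_n\vert L_n\vert_1})\big)\to0$ |
| III.19 | (2), $L$ convex, $\Omega(\lambda,t)=\lambda t^2$ | $n\lambda_n^2/\vert L_n\vert_1^4\to\infty$ |

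Each theorem asserts universal consistency. The first four also assert strong universal consistency under an extra summability condition, which we do not need.

**Corollary III.6** *Each of the five conditions implies (7). Hence each makes both (2) and (3) universally consistent and strongly universally consistent.*

**Proof:** Fix $r>0$. Since $L(1,\cdot)$ is not constant, there are $t,t'\in\mathbb R$ with $|t-t'|\le r$ and $2\varepsilon:=|L(1,t)-L(1,t')|>0$. For large $n$ both points lie in $[-\delta_nK,\delta_nK]$, and then
$$\|L_n\|_\infty\ge\varepsilon,\qquad \omega^{-1}(L_n,\varepsilon)\le r,\qquad \varepsilon/|L_n|_1\le r .$$
Covering numbers do not increase with the radius, so by (6) each of the first four conditions gives (7). As $|L_n|_1$ is bounded away from zero, the fifth gives $n\lambda_n^2\to\infty$. Hence $n\lambda_n\to\infty$, and Corollary III.5 applies. ■

## IV Proofs

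**Proof of Proposition III.1:** Enumerate the rationals as $t_1,t_2,\dots$. On the compact space $[0,1]\times\overline{\mathbb R}$ define continuous real functions

$$D_m(\alpha,t):=\alpha\min\{L(1,t),m\}+(1-\alpha)\min\{L(-1,t),m\}-\min_{i\le m}C(\alpha,t_i).$$

Since $C(\alpha,\cdot)$ is continuous, they increase with $m$ to $C(\alpha,t)-\min C(\alpha,\cdot)$. This limit is nonnegative, and by admissibility it is positive on the compact set

$$W:=\{(\alpha,t):|2\alpha-1|\ge\varepsilon,\ (2\alpha-1)t\le0\}.$$

The increasing open sets $\{D_m>1/m\}$ therefore cover $W$, so one of them contains $W$. Thus there is a $\gamma>0$ with $D_m>\gamma$ on $W$ for all large $m$. Likewise, the increasing open sets $\{D_m>-\gamma\varepsilon\}$ cover the whole space, so $D_m>-\gamma\varepsilon$ everywhere for all large $m$. Fixing an $m$ with both properties, we have

$$\mathbf 1_W\le\varepsilon+D_m/\gamma. \tag{8}$$

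At a point $x$, the conditional error probability of $\operatorname{sign}f(x)$ exceeds the optimal value $\min\{\eta(x),1-\eta(x)\}$ by at most $|2\eta(x)-1|$. There is no excess if $(2\eta(x)-1)f(x)>0$. The excess is thus at most $\varepsilon+\mathbf 1_W(\eta(x),f(x))$. Let $h(x)$ be the first of $t_1,\dots,t_m$ at which $C(\eta(x),\cdot)$ is smallest. Integrating and using (8) gives

$$\mathcal R_P(f)-\mathcal R_P\ \le\ 2\varepsilon+\frac1\gamma\int D_m(\eta,f)\,dP_X\ =\ 2\varepsilon+\frac{\mathcal R_{\ell,P}(f)-\mathcal R_{L,P}(h)}{\gamma}.$$

It remains to replace $h$, which is measurable and takes finitely many values, by an element of $H$. Since $C(X)$ is dense in $L^1(P_X)$, there are continuous $u_j\to h$ almost everywhere. Cutting them off, we may assume $\|u_j\|_\infty\le\|h\|_\infty$. Choose $g_j\in H$ with $\|g_j-u_j\|_\infty\le1/j$. By bounded convergence, $\mathcal R_{L,P}(g_j)\to\mathcal R_{L,P}(h)$. Any $g:=g_j$ with $\mathcal R_{L,P}(g)\le\mathcal R_{L,P}(h)+\gamma\varepsilon$ has the required property. ■

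**Proof of Lemma III.2:** By uniform continuity there is a $q\in\mathbb N$ with

$$|\ell(y,s)-\ell(y,t)|\le\rho\qquad\text{whenever }|\tanh s-\tanh t|\le2/q. \tag{9}$$

Put $N:=(4nq+1)\,\mathcal N(\delta I,2n,1/q)$.

*Counting.* Fix points $(x_i,y_i)$, $i\le2n$, and write $\ell_i(f,b):=\ell(y_i,f(x_i)+b)$. Take a smallest $1/q$-net $U\subset\mathbb R^{2n}$ for the vectors $(f(x_i))_i$, $f\in\delta B_H$. For $u\in U$, the vector $(\lfloor q\tanh(u_i+b)\rfloor)_i$ has $2n$ integer entries in $[-q,q]$, each nondecreasing in $b$. It therefore takes at most $4nq+1$ values as $b$ runs through $\overline{\mathbb R}$.

Choose one representative $b'$ for each value. Let $V\subset[0,m]^{2n}$ consist of the resulting vectors $(\ell(y_i,u_i+b'))_i$, $u\in U$, so that $|V|\le N$. Given $(f,b)$, take $u$ within $1/q$ of $(f(x_i))_i$ and the representative $b'$ of $b$. Since $\tanh$ is 1-Lipschitz,
$$|\tanh(f(x_i)+b)-\tanh(u_i+b')|\le2/q\qquad\text{for all }i.$$
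By (9), every vector $(\ell_i(f,b))_i$ is thus within $\rho$ of some $v\in V$ in the maximum norm. For independent uniform signs $\sigma_i$ and $\theta>0$, the inequality $\cosh z\le e^{z^2/2}$ now yields

$$\begin{aligned}
\mathbb E_\sigma\sup_{f,b}\exp\Big(\theta\sum_{i=1}^n\sigma_i\big(\ell_{n+i}(f,b)-\ell_i(f,b)\big)\Big)
&\le e^{2\theta n\rho}\sum_{v\in V}\prod_{i=1}^n\cosh\big(\theta(v_{n+i}-v_i)\big)\\
&\le N e^{2\theta n\rho+n\theta^2m^2/2}.
\end{aligned} \tag{10}$$

*Symmetrization.* Let the $2n$ points be i.i.d. with law $P$, the first $n$ forming $T$. Since $\mathcal R_{\ell,P}(f+b)=\mathbb E\,\ell_{n+i}(f,b)$, Jensen's inequality gives

$$\mathbb E\,e^{\theta nZ}\le\mathbb E\sup_{f,b}\exp\Big(\theta\sum_{i=1}^n\big(\ell_{n+i}(f,b)-\ell_i(f,b)\big)\Big).$$

Exchanging the points $i$ and $n+i$ preserves the joint law and changes the sign of the $i$-th summand. So the right side is unchanged when the signs $\sigma_i$ are inserted, and (10) bounds it. Markov's inequality with $\theta:=\rho/m^2$ gives
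$$P^n(Z>3\rho)\le Ne^{-\theta n\rho+n\theta^2m^2/2}=Ne^{-n\rho^2/(2m^2)}.\qquad■$$

**Remark IV.1** For [1, Thm. III.6] alone, the counting, the symmetrization and Lemma III.4 can all be skipped. By (9), replacing $f$ by a function within uniform distance $1/q$ changes $\mathcal R_{\ell,P}(f)-\mathcal R_{\ell,T}(f)$ by at most $2\rho$. Hoeffding's inequality on a $1/q$-net of $\delta_nB_H$ therefore gives
$$P^n\Big(\sup_{f\in\delta_nB_H}\big(\mathcal R_{\ell,P}(f)-\mathcal R_{\ell,T}(f)\big)>3\rho\Big)\le\mathcal N(\delta_nI,1/q)\,e^{-2n\rho^2/m^2}.$$
Under the hypothesis of that theorem, the inequalities in the proof of Corollary III.6 show $\mathcal H(\delta_nI,1/q)=o(n)$. This bound can then replace Lemma III.2 in the proof of Theorem III.3.

**Proof of Lemma III.4:** Fix $x_1,\dots,x_n$ and $f\in\delta B_H$, and start from $u:=0\in H$. As long as $|f(x_i)-u(x_i)|>r$ for some $i$, add $\pm rK^{-2}k(x_i,\cdot)$ to $u$, with the sign of $f(x_i)-u(x_i)$. By the reproducing property, this decreases $\|f-u\|^2$ by
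$$2rK^{-2}|f(x_i)-u(x_i)|-r^2K^{-4}k(x_i,x_i)\ >\ r^2/K^2 .$$
The process therefore stops after at most $s$ steps, with $|f(x_i)-u(x_i)|\le r$ for all $i$. The final $u$ is a sum of at most $s$ terms, with repetition, from a list of $2n$ functions that does not depend on $f$. There are at most $\binom{2n+s}{s}$ such sums. ■

## V Appendix: Kernels, Existence and Measurability

The map $x\mapsto k(x,\cdot)$ from $X$ to $H$ is continuous. It is injective because $C(X)$, and hence its dense subspace $H$, separates points. So $X$ is homeomorphic to a compact subset of $H$ and is metrizable. As the closed span of this subset, $H$ is separable.

To see that (3) has a solution, project $f$ orthogonally onto $E:=\operatorname{span}\{k(x_i,\cdot):i\le n\}$. This preserves the values $f(x_i)$ and does not increase the norm. Pairs with $\|f\|>\delta_n$ do worse than $(0,0)$. It thus suffices to minimize over the compact set $(E\cap\delta_nB_H)\times\overline{\mathbb R}$, on which the objective is lower semicontinuous. The same argument with $b=0$ treats (2). By continuity of $L$, allowing infinite offsets does not change the infimum, so every minimizer over real offsets is also a solution in our sense.

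The suprema in Lemma III.2 and its proof are measurable, because they are suprema of continuous functions of $(f,b)$ over the separable space $\delta B_H\times\overline{\mathbb R}$. Hence the two exceptional events in the proof of Theorem III.3 are measurable, and they do not depend on which solution is chosen. If $T\mapsto\mathcal R_P(f_T)$ is not measurable, the conclusions hold in outer probability, as in [1].
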